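# Strong Faithfulness and Uniform Consistency with Arbitrary Error Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes [2003] proved that under λ-strong faithfulness every Markov equivalence class of linear Gaussian causal models has a uniformly consistent test. The extensions to non-Gaussian data that we know of assume a Gaussian copula, light tails or smooth densities. We show that in linear models no such assumption is needed. We introduce a coefficient that is defined for every distribution, equals the absolute partial correlation for Gaussian ones, and vanishes under d-separation whatever the laws of the errors. When strong faithfulness is stated with this coefficient, $O((p+\log(1/\alpha))/\lambda^2)$ observations of $p$ variables decide the equivalence class with error probability $\alpha$. Latent confounders, feedback and adversarial corruption of a fraction of order $\lambda$ of the data are all allowed. The sample size and the corruption level are optimal up to absolute constants. We also show that a strongly faithful Gaussian model stays strongly faithful, with a uniform margin, when a bounded number of its errors are replaced by arbitrary errors of the same quantile spread. This yields uniformly consistent confidence regions for causal effects without any moment condition.

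## 1 INTRODUCTION

### 1.1 LINEAR CAUSAL MODELS

A **linear model** on a finite directed graph $G$ is a system $X=BX+\epsilon$ in which $B_{ji}\ne0$ only if $i\to j$ is an edge, $I-B$ is invertible, and the errors $\epsilon_j$ are independent. The graph may have cycles. We observe $n$ i.i.d. copies of the variables in a set $O$ of $p$ vertices, and the other variables are latent. Unless we say otherwise, the laws of the errors are unknown and unrestricted.

A **triple** $(a,b\mid C)$ consists of distinct $a,b\in O$ and a set $C\subseteq O\setminus\{a,b\}$. Two graphs are **Markov equivalent** if they d-separate the same triples. With nondegenerate Gaussian errors, d-separation implies that the partial correlation $\rho_{ab.C}$ is zero, also in cyclic graphs [Spirtes 1995, Koster 1996]. A Gaussian model is **λ-strongly faithful** if $|\rho_{ab.C}|>\lambda$ for every d-connected triple. Throughout, $\lambda\in(0,1)$.

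### 1.2 UNIFORM CONSISTENCY

Let $\mathcal G$ be the set of graphs allowed by background knowledge, and let $\mathcal M\subseteq\mathcal G$ be a Markov equivalence class. A test of the hypothesis $G\in\mathcal M$ is **uniformly consistent** over a family of models if its largest error probability in the family tends to zero. Our tests always accept or reject.

Ordinary faithfulness is too weak to give such tests [Robins et al. 2003]. Theorem 2 of Zhang and Spirtes [2003] gives them for λ-strongly faithful Gaussian models. Within the Gaussian family, that result has been carried to high dimensions [Kalisch, Bühlmann 2007, Colombo et al. 2012], and its margin condition has been weakened [Spirtes, Zhang 2014, Raskutti, Uhler 2018].

Outside the Gaussian family there are results for Gaussian copulas [Harris, Drton 2013], for linear models with sub-Gaussian errors [Nandy et al. 2018], and for nonparametric models with smooth densities [Chakraborty, Shojaie 2022, Wang, Spirtes 2022]. Some structure is necessary, because conditional independence cannot be tested over all distributions [Shah, Peters 2020, Boeken et al. 2026]. We show that linearity with independent errors is enough.

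## 2 UNIFORM CONSISTENCY WITHOUT NORMALITY

Proofs are in the appendix. The letters $K$ and $c$ denote positive absolute constants whose values may change.

### 2.1 A SIMPLE CASE

Consider the chain
$$X_1=\epsilon_1,\qquad X_2=X_1+\epsilon_2,\qquad X_3=X_2+\epsilon_3,$$
with errors of variance one, and the model obtained by deleting its first edge. In both, every d-connected triple has partial correlation at least $1/2$. Now let $\epsilon_1$ be zero with probability $1-h$, still with variance one. Samples from the two models can be coupled to agree with probability at least $1-nh$. Since $h$ can be arbitrarily small, the theorem of Zhang and Spirtes becomes false if normality is simply dropped.

The chain also suggests a remedy. Whatever the errors are, $(X_1,X_2)$ is independent of $X_3-X_2$. So the d-separation of $X_1$ and $X_3$ by $X_2$ appears as an *unconditional* independence between two spaces of linear forms. Such an independence can be checked with half-space probabilities, which are uniformly estimable over all distributions.

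### 2.2 A PARTIAL CORRELATION WITHOUT MOMENTS

For real random variables $U,V$, put
$$\Delta(U,V)=\sup_{s,t}\big|P(U\le s,V\le t)-P(U\le s)P(V\le t)\big|\in[0,1/4].$$
This is a classical measure of dependence [Schweizer, Wolff 1981]. For $S\subseteq O$, let $\mathbb R^S$ be the space of coefficient vectors supported on $S$.

**Definition 1 (splitting)** *A splitting of $(a,b\mid C)$ is a pair of subspaces $L_a\subseteq\mathbb R^{C\cup\{a\}}$ and $L_b\subseteq\mathbb R^{C\cup\{b\}}$ with $L_a\oplus L_b=\mathbb R^{C\cup\{a,b\}}$. For any law $P$ of the observed variables, let*
$$\kappa_{ab.C}(P)=\inf_{(L_a,L_b)}\ \sup_{u\in L_a,\,v\in L_b}\ \sin\big(2\pi\,\Delta(u\cdot X,\,v\cdot X)\big),$$
*where the infimum is over all splittings.*

Independence of linear forms is a familiar tool in non-Gaussian causal discovery [Shimizu et al. 2011, Dai et al. 2022], and Zhang, Zhou and Guan [2018] test conditional independence through independence of regression residuals. The algebra behind part (i) below is essentially trek separation [Sullivant et al. 2010]. The point of Definition 1 is that it needs no regression and reproduces the Gaussian margin exactly.

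Write $\|P-Q\|_S$ for the supremum of $|P(H\cap H')-Q(H\cap H')|$ over closed half-spaces $H,H'$ that depend only on the coordinates in $S$.

**Proposition 1**

*(i) In any linear model, $\kappa_{ab.C}=0$ for every d-separated triple.*

*(ii) For a nonsingular Gaussian law, $\kappa_{ab.C}=|\rho_{ab.C}|$.*

*(iii) If $P$ is not concentrated on a hyperplane and $\kappa_{ab.C}(P)=0$, then $X_a$ and $X_b$ are independent given $X_C$.*

*(iv) For all laws, $|\kappa_{ab.C}(P)-\kappa_{ab.C}(Q)|\le6\pi\|P-Q\|_{C\cup\{a,b\}}$.*

*(v) In a linear model whose errors have positive variances and kurtosis at most $k$, where $k\ge3$, we have $\kappa_{ab.C}\ge\rho_{ab.C}^2/(16k)$.*

**Definition 2 (strong faithfulness)** *A linear model is λ-strongly faithful if $\kappa_{ab.C}>\lambda$ for every d-connected triple.*

By (ii), this is the definition of Zhang and Spirtes when the errors are Gaussian. By (iii), every faithful linear model whose observed law is not concentrated on a hyperplane satisfies it for some $\lambda>0$. By (v), a margin on ordinary partial correlations implies it, with a smaller $\lambda$, when the kurtosis is bounded.

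### 2.3 TESTS OF CAUSAL STRUCTURE

A set $\mathcal T$ of triples **determines** $\mathcal M$ if each graph in $\mathcal G\setminus\mathcal M$ disagrees with $\mathcal M$ about the d-separation of some triple in $\mathcal T$. Let $\hat\kappa$ be $\kappa$ evaluated at the empirical law. Our test declares a triple separated when $\hat\kappa\le\lambda/2$. It accepts $\mathcal M$ when these declarations agree with $\mathcal M$ throughout $\mathcal T$.

**Theorem 1** *Let $\mathcal T$ determine $\mathcal M$, and let its conditioning sets have size at most $q$. Suppose that*
$$n\ \ge\ K\,\frac{q+1+\log(|\mathcal T|/\alpha)}{\lambda^2}.$$
*Then the test errs with probability at most $\alpha$ in every linear model with graph in $\mathcal G$ that has $\kappa>\lambda$ on the d-connected triples of $\mathcal T$. This remains true if an adversary who sees the sample replaces up to $\lambda n/80$ observations.*

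*In particular, $n\ge K(p+\log(1/\alpha))/\lambda^2$ observations suffice to recover all d-separations, and hence the equivalence class, with probability at least $1-\alpha$ in every λ-strongly faithful linear model.*

Restricting the last statement to Gaussian errors and letting $n\to\infty$ gives Theorem 2 of Zhang and Spirtes. The bound does not depend on the error laws, the coefficients or the number of latent variables. It transfers to any search algorithm that is correct given a d-separation oracle, such as PC or FCI on its own class of graphs.

A sparse hypothesis needs far fewer observations, even against dense alternatives.

**Corollary 1** *Let $\mathcal G$ consist of all DAGs on $O$, with no latent variables. If a member of $\mathcal M$ has maximum in-degree $d$, then $n\ge K(d+\log(p/\alpha))/\lambda^2$ observations suffice to test $\mathcal M$ with error probability at most $\alpha$ over all λ-strongly faithful linear models.*

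In general Theorem 1 cannot be improved.

**Theorem 2** *There is an absolute constant $\lambda_0>0$ with the following property. Let $p\ge3$, $\lambda\le\lambda_0$ and $\alpha\le1/8$. Let $\mathcal G$ contain all acyclic graphs with at most $p+1$ latent vertices. There is a class $\mathcal M$ such that every test of $\mathcal M$ with error probability at most $\alpha$ over the λ-strongly faithful linear models needs*
$$n\ \ge\ c\,\frac{p+\log(1/\alpha)}{\lambda^2}$$
*uncorrupted observations. If a fraction $K\lambda$ of the sample may be replaced, no test of $\mathcal M$ is uniformly consistent.*

The minimax sample size therefore has order $(p+\log(1/\alpha))/\lambda^2$, with no restriction on how $p$ and $\lambda$ are related.

### 2.4 KEEPING THE ORIGINAL ASSUMPTION

Definition 2 is a condition on the observed law. One may prefer a condition on coefficients and error scales alone, as in the Gaussian theory. Section 2.1 shows that the standard deviation is the wrong scale for this purpose. A scale based on quantiles works. Let $\Phi$ be the standard normal distribution function.

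**Definition 3 (Gaussian twin)** *A random variable $\eta$ is standard if $P(\eta<x)\le\Phi(x)\le P(\eta\le x)$ for $x=-1$ and $x=1$. Suppose each error is written as $\epsilon_j=\mu_j+\sigma_j\eta_j$, with $\sigma_j>0$ and $\eta_j$ standard. The Gaussian twin of the model has the same graph and coefficients, and errors $N(\mu_j,\sigma_j^2)$.*

Thus $\sigma_j$ is half the distance between the quantiles of orders $\Phi(-1)\approx0.16$ and $\Phi(1)\approx0.84$. Every law whose atoms have mass below $0.68$ can be written in this way. A Gaussian model is its own twin.

**Theorem 3** *For every $m$ and $\lambda$ there is a $\lambda'=\lambda'(m,\lambda)>0$ such that the following holds. If a linear model has at most $m$ non-Gaussian errors and its Gaussian twin is λ-strongly faithful, then the model is $\lambda'$-strongly faithful. Hence every Markov equivalence class has a uniformly consistent test over all such models.*

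Under causal sufficiency we may take $m=p$. The theorem of Zhang and Spirtes then holds on exactly the same set of coefficients and scales, uniformly over all standard error laws. These laws need not have moments or densities, and they do not form a tight family.

### 2.5 ESTIMATORS AND CONFIDENCE REGIONS

Let $\theta$ be a function of the coefficients $B$, such as a direct or total effect. A class $\mathcal M$ **identifies $\theta$ by adjustment** if there is a triple $(a,b\mid C)$ with the following property. In every nondegenerate Gaussian model with graph in $\mathcal M$, $\theta$ is the coefficient of $X_a$ in the regression of $X_b$ on $(X_a,X_C)$. The back-door criterion gives the standard examples.

With arbitrary errors that regression may not exist, so we invert a test instead. First estimate the class, using the threshold $\lambda'/2$. If the result is not a class that identifies $\theta$ by adjustment, return $R_n=\mathbb R$. If it is, and the class d-separates $(a,b\mid C)$, return $R_n=\{0\}$. Otherwise return
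$$R_n=\{t:\ \hat\kappa^{\,t}_{ab.C}\le n^{-1/4}\},$$
where the superscript means that $X_b$ is replaced by $X_b-tX_a$.

**Corollary 2** *Fix $p,m,\lambda$. Uniformly over the models of Theorem 3, $P(\theta\in R_n)\to1$. For each $\varepsilon>0$, uniformly over those models whose class identifies $\theta$ by adjustment,*
$$P\big(|t-\theta|\le\varepsilon|\theta|\text{ for all }t\in R_n\big)\to1 .$$

In the identified case, any point of $R_n$ is thus uniformly consistent in relative error.

## 3 DISCUSSION

### 3.1 MANY LATENT VARIABLES

Theorem 1 allows any number of latent variables, but the bound $m$ in Theorem 3 cannot be removed. Let $\eta_1,\dots,\eta_m$ be i.i.d., symmetric and standard, with variance $w$, and put $S=(mw)^{-1/2}\sum_j\eta_j$. Let
$$X_1=Z+S+\epsilon_1,\qquad X_2=Z-S+\epsilon_2,$$
where $Z\sim N(0,1)$ and $\epsilon_i\sim N(0,s^2)$. The twin has correlation $(1-1/w)/(1+1/w+s^2)$, which exceeds $\lambda$ for large $w$ and small $s$. By the central limit theorem and the smoothing effect of the $\epsilon_i$, the law of $(X_1,X_2)$ tends in total variation to $N(0,(2+s^2)I)$ as $m\to\infty$. The empty graph generates this limit, so no test is consistent uniformly in $m$.

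### 3.2 THE SCOPE OF THE RESULTS

We have removed the distributional assumption and kept the margin. Strong faithfulness can be restrictive [Uhler et al. 2013], although Theorem 1 needs it only on a determining set of triples. We also use linearity, so our results do not contain those for copulas or smooth nonlinear models.

Three questions remain open here. The statistic $\hat\kappa$ has finitely many values and semialgebraic level sets, so it is computable in principle, but we give no efficient algorithm. The constant $\lambda'$ comes from a compactness argument and is not explicit. Finally, the term $p/\lambda^2$ in Theorem 2 is obtained with latent non-Gaussian causes, and we do not claim that it is necessary in the Gaussian or causally sufficient subproblems.

## Appendix

We use Hoeffding's identity
$$\operatorname{Cov}(f(U),g(V))=\iint f'(s)g'(t)\,\big[P(U\le s,V\le t)-P(U\le s)P(V\le t)\big]\,ds\,dt .$$
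It holds for smooth $f,g$ with integrable derivatives, and for the identity functions when $U,V$ have finite variances. In the first case it gives
$$|\operatorname{Cov}(f(U),g(V))|\le\|f'\|_1\,\|g'\|_1\,\Delta(U,V).\tag{1}$$

### Proof of Proposition 1

**Lemma 1** *Let $Y=A\epsilon$ be indexed by $C\cup\{a,b\}$, where $A$ has full row rank and the $\epsilon_j$ are independent. Suppose that $ADA^{\mathsf T}$ has $\rho_{ab.C}=0$ for every positive diagonal $D$. Then the law of $Y$ has $\kappa_{ab.C}=0$.*

**Proof** Let $A^a$ and $A^b$ consist of the rows $C\cup\{a\}$ and $C\cup\{b\}$ of $A$. The polynomial $\det(A^aD(A^b)^{\mathsf T})$ vanishes identically in $D$. By the Cauchy–Binet formula, no set of $|C|+1$ columns is linearly independent in both matrices.

By the matroid intersection theorem [Edmonds 1970], the largest size of a common independent set is the minimum of $\operatorname{rank}A^a_{J}+\operatorname{rank}A^b_{J^c}$ over column sets $J$. Choose $J$ for which this sum is at most $|C|$, and set
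$$L_a=\{u\in\mathbb R^{C\cup\{a\}}:u^{\mathsf T}A_J=0\},\qquad L_b=\{v\in\mathbb R^{C\cup\{b\}}:v^{\mathsf T}A_{J^c}=0\}.$$
The dimensions add up to at least $2(|C|+1)-|C|=|C|+2$. The intersection is zero because $A$ has full row rank. So $(L_a,L_b)$ is a splitting. Forms in $L_a$ and forms in $L_b$ involve disjoint sets of errors, and are therefore independent. **Q.E.D.**

**Lemma 2** *Fix a positive definite covariance matrix with partial correlation $\rho=\rho_{ab.C}$. Every splitting contains nonzero $u\in L_a$ and $v\in L_b$ with correlation at least $|\rho|$. In some splitting, no such pair has absolute correlation above $|\rho|$.*

**Proof** Use the covariance as an inner product. Let $r_a,r_b$ be the unit residuals of the coordinates $a,b$ after projection on $\mathbb R^C$, with signs chosen so that $\langle r_a,r_b\rangle=|\rho|$.

Given a splitting, write $r_a-r_b=u-v$ with $u\in L_a$ and $v\in L_b$. The vector $z=u-r_a=v-r_b$ has neither a $b$-coordinate nor an $a$-coordinate. So it lies in $\mathbb R^C$ and is orthogonal to $r_a$ and $r_b$. Hence
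$$\operatorname{corr}(u,v)=\frac{|\rho|+\|z\|^2}{1+\|z\|^2}\ge|\rho|.$$
For the second claim take $L_a=\mathbb R^{C\cup\{a\}}$ and $L_b=\mathbb Rr_b$. The projection of $r_b$ on $L_a$ has length $|\rho|$. **Q.E.D.**

**Proof of the proposition** (i) The rows of $(I-B)^{-1}$ are linearly independent, and d-separation makes the Gaussian partial correlation vanish for all positive error variances. Apply Lemma 1.

(ii) Consider the standard bivariate normal distribution function with correlation $r$. Its derivative in $r$ is the density. The density is at most $1/(2\pi\sqrt{1-r^2})$, with equality at the origin. Integrating in $r$ gives $\Delta=\arcsin|r|/(2\pi)$. Apply Lemma 2.

(iii) Take splittings along which the supremum in Definition 1 tends to zero. Along a subsequence, the two subspaces converge in their Grassmannians to $L_a$ and $L_b$, whose dimensions add up to $|C|+2$. Passing to the limit at continuity points shows that $u\cdot X$ and $v\cdot X$ are independent for all $u\in L_a$, $v\in L_b$. By characteristic functions, the σ-fields $\mathcal F_a,\mathcal F_b$ generated by the two spaces are independent. A form in $L_a\cap L_b$ is then almost surely constant, hence zero. So the limit is a splitting.

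Comparing $a$- and $b$-coordinates gives $\mathbb R^C=(L_a\cap\mathbb R^C)\oplus(L_b\cap\mathbb R^C)$. Thus $\sigma(X_C)$ is generated by a subfield of $\mathcal F_a$ and a subfield of $\mathcal F_b$, and the two fields remain independent given $X_C$. Finally, $X_a$ is the sum of a form in $L_a$ and a form in $\mathbb R^C$, and likewise for $X_b$.

(iv) Passing from $P$ to $Q$ changes each $\Delta(u\cdot X,v\cdot X)$ by at most $3\|P-Q\|_{C\cup\{a,b\}}$. The map $x\mapsto\sin2\pi x$ is $2\pi$-Lipschitz.

(v) Given a splitting, standardize the forms of Lemma 2 to have mean zero and variance one. They are sums of independent errors, so their fourth moments are at most $k$. Hoeffding's identity and Markov's inequality give
$$|\rho_{ab.C}|\le\iint\min\{\Delta,\ k/\max(|s|,|t|)^4\}\,ds\,dt=8\sqrt{k\Delta}.$$
Now use $\sin2\pi\Delta\ge4\Delta$. **Q.E.D.**

### Proofs of Theorem 1 and Corollary 1

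**Proof of Theorem 1** Let $P_n$ be the empirical law before corruption. Intersections of two half-spaces in $\mathbb R^k$ have VC dimension $O(k)$. The VC bound and the bounded differences inequality [Devroye, Lugosi 2001, Chapters 2–4] give, for every law $P$,
$$\Pr\big(\|P_n-P\|_S>K\sqrt{|S|/n}+t\big)\le e^{-2nt^2}.\tag{2}$$
By a union bound, with probability at least $1-\alpha$ we have $\|P_n-P\|_{C\cup\{a,b\}}\le\lambda/80$ for all triples in $\mathcal T$. Corruption adds at most $\lambda/80$ to each distance. Proposition 1(iv) then gives $|\hat\kappa-\kappa|\le6\pi\lambda/40<\lambda/2$ throughout $\mathcal T$.

Separated triples have $\kappa=0$ by Proposition 1(i), and connected triples in $\mathcal T$ have $\kappa>\lambda$. So every declaration is right, and the test is right. For the last statement take all triples, of which there are at most $p^22^p$. **Q.E.D.**

**Proof of Corollary 1** We use two facts about DAGs.

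- Two DAGs are equivalent exactly when they are linked by covered edge reversals [Chickering 1995]. Such a reversal exchanges two in-degrees, so all members of $\mathcal M$ have maximum in-degree $d$.
- If every d-separation of $G$ holds in $H$, then $H$ can be turned into $G$, through DAGs, by covered reversals and edge additions [Chickering 2002].

Fix $G\in\mathcal M$ and a topological order of $G$. Let $\mathcal T$ consist of:

1. the triples $(a,b\mid \mathrm{pa}_G(b))$, where $a$ precedes $b$ and is not its parent;
2. the triples $(a,b\mid \mathrm{pa}_{G'}(b)\setminus\{a\})$, where $a\to b$ is an edge of some $G'\in\mathcal M$.

Suppose $H$ agrees with $\mathcal M$ on $\mathcal T$. Since d-separation of sets can be checked pair by pair, the first group shows that the ordered local Markov statements of $G$ hold in $H$. Hence so do all d-separations of $G$.

If $H\notin\mathcal M$, the sequence from $H$ to $G$ contains an addition. Let the last one add $a\to b$ and produce $G'\in\mathcal M$. Before this addition, $(a,b\mid\mathrm{pa}_{G'}(b)\setminus\{a\})$ is d-separated. No step creates a d-separation, so this triple is d-separated in $H$. That contradicts agreement on the second group. Therefore $\mathcal T$ determines $\mathcal M$.

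It remains to count. The parents of $b$ that occur in unshielded colliders at $b$ are the same throughout $\mathcal M$. The remaining parents form a clique with $b$. Every nonempty clique consists of its last vertex in $G$ and some parents of that vertex, so there are at most $p2^d$ of them. Thus $|\mathcal T|\le p^2+p^32^d$ and $q\le d$. Apply Theorem 1. **Q.E.D.**

### Proof of Theorem 2

We start from a Gaussian law with exactly one small partial correlation and perturb it along a random direction. Hiding a non-Gaussian direction and bounding a $\chi^2$ divergence is a known method (see Diakonikolas et al. [2017]). The work here is to keep every triple strongly faithful.

Write $O=C\cup\{a,b\}$ and $k=|C|=p-2$. Let $G_0$ be a complete DAG on $C$ together with all edges from $C$ to $a$ and to $b$. Its only d-separated triple is $(a,b\mid C)$. Let $\mathcal M$ be its class. The constants in $O(\cdot)$ below are absolute.

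**Lemma 3** *There is a nonsingular centered Gaussian law $P_*$ with $\rho_{ab.C}=0$ whose other partial correlations all exceed $1/4$ in absolute value.*

**Proof** Let $t_a=-1$ and $t_b=1$, and choose distinct $t_i\in(-1/2,1/2)$ for $i\in C$. For small $\zeta>0$ put
$$\Lambda_{ij}=\sum_{l=0}^{p-1}\omega_l\,t_i^lt_j^l,\qquad \omega_0=1,\quad \omega_l=\zeta^{l-1}\ (l\ge2),\quad \omega_1=1+\sum_{l=2}^{p-1}(-1)^l\omega_l .$$
Then $\Lambda$ is positive definite and $\Lambda_{ab}=0$. As $\zeta\to0$, each other correlation of $\Lambda$ tends to
$$\frac{1+t_it_j}{\sqrt{(1+t_i^2)(1+t_j^2)}}>0.3 .$$
Let $|S|=|T|=r\ge2$. The Cauchy–Binet formula gives $\det\Lambda_{S,T}\sim\omega_0\cdots\omega_{r-1}\,v(S)v(T)$, where $v(S)\ne0$ is the Vandermonde determinant of $(t_i)_{i\in S}$. A partial correlation has the form $\det\Lambda_{S,T}/(\det\Lambda_{S,S}\det\Lambda_{T,T})^{1/2}$. So every partial correlation of $\Lambda$ with a nonempty conditioning set tends to $\pm1$.

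Take $P_*=N(0,\Lambda^{-1})$ with $\zeta$ small. By the Schur complement formula, inversion preserves absolute partial correlations if each conditioning set for $i,j$ is replaced by its complement in $O\setminus\{i,j\}$. **Q.E.D.**

*Step 1: the models.* Under $P_*$, let $Y_a,Y_b$ be the standardized residuals of $X_a,X_b$ on $X_C$, and let $Z$ be a whitened version of $X_C$. We use the fixed linear coordinates $(Y_a,Z,Y_b)$, in which $P_*$ is standard normal.

For small $\beta>0$, let $S_1,\dots,S_4$ be independent with density $\Phi'(x)(1+\beta\sin x)$. For a unit vector $w\in\mathbb R^k$, define $P_w$ by
$$Y_a=\frac{S_1+S_2}{\sqrt2},\qquad Y_b=\frac{S_3+S_4}{\sqrt2},\qquad W:=w\cdot Z=\frac{S_1-S_2+S_3-S_4}{2},$$
with the part of $Z$ orthogonal to $w$ independent and standard normal. This law is a linear image of $p+1$ independent variables. We take these as latent parents of all observed vertices, so that every triple is d-connected. (The observed errors are then zero. Adding small Gaussian errors would change $P_w$ by arbitrarily little in total variation.)

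Let $P_0$ give $(Y_a,Y_b)$ the same law as $P_w$ does, with $Z$ independent of them and standard normal. Then $P_0$ comes from a linear model on $G_0$.

Put $T=(S_1-S_2-S_3+S_4)/2$. The map from $(S_i)$ to $(Y_a,Y_b,W,T)$ is orthogonal, with inverse
$$S_{1,2}=Y_a/\sqrt2\pm(W+T)/2,\qquad S_{3,4}=Y_b/\sqrt2\pm(W-T)/2 .$$
So $f=dP_w/dP_*$ is the average of $\prod_i(1+\beta\sin S_i)$ over a standard normal $T$. It is a function of $(Y_a,W,Y_b)$ that is even in $W$. Uniformly,
$$f=1+\beta g+O(\beta^2),\qquad g=2e^{-1/8}\cos(W/2)\,\big(\sin(Y_a/\sqrt2)+\sin(Y_b/\sqrt2)\big).$$
The density $f_0=dP_0/dP_*$ is the average of $f$ over a standard normal $W$. Both $P_0$ and $P_w$ are therefore within $O(\beta)$ of $P_*$ in total variation. By Proposition 1(ii) and (iv), for small $\beta$ both have $\kappa>1/5$ on every triple other than $(a,b\mid C)$.

*Step 2: $\kappa_{ab.C}(P_w)\ge c\beta$.* Identify linear forms with Euclidean vectors in the new coordinates, and let $e_a,e_b$ represent $Y_a,Y_b$. Fix a splitting. Then $e_b\perp L_a$ and $e_a\perp L_b$. Let $\gamma$ be the largest inner product between unit vectors of $L_a$ and $L_b$. Let $\gamma_0\le1/2$ be a small absolute constant, chosen below.

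If $\gamma\ge\gamma_0$, some pair of forms has $\Delta\ge\gamma_0/(2\pi)$ under $P_*$. The same pair has $\Delta\ge\gamma_0/(2\pi)-O(\beta)$ under $P_w$, which suffices for small $\beta$.

Suppose $\gamma<\gamma_0$. Decompose vectors as $x=x^a+x^b$ along the splitting. Since $\|x\|^2\ge(1-\gamma)(\|x^a\|^2+\|x^b\|^2)$, each component has length at most $\sqrt2\|x\|$.

Apply this first to $w$. One of $\langle w,w^a\rangle$ and $\langle w,w^b\rangle$ is at least $1/2$, and by symmetry we assume it is the first. Then some unit vector $u\in L_a$ has $\langle u,w\rangle\ge1/3$.

Next take $x=e_b$. The equation $\langle e_b,x^a\rangle=0$ gives $\|x^a\|\le\gamma\|x^b\|\le\sqrt2\gamma$. So $v=x^b\in L_b$ satisfies $\|v-e_b\|\le\sqrt2\gamma$.

Let $U,V$ be the forms given by $u,v$. Put $F_0(x)=e^{-x^2/2}-2^{-1/2}$ and $F_1(x)=xe^{-x^2/2}$. Under $P_*$, the variables $F_0(U)$, $F_1(V)$ and $F_0(U)F_1(V)$ have mean zero, the last two because they are odd. Since $F_1$ is Lipschitz,
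$$\operatorname{Cov}_{P_w}(F_0(U),F_1(V))=\beta\,E_*[g\,F_0(U)F_1(Y_b)]+O(\beta\gamma+\beta^2).$$
Under $P_*$, $Y_b$ is independent of $(Y_a,W,U)$, so the part of $g$ containing $Y_a$ contributes nothing. Gaussian integration gives
$$E_*[\sin(Y_b/\sqrt2)F_1(Y_b)]=\tfrac14e^{-1/8},\qquad E_*[\cos(W/2)F_0(U)]=2^{-1/2}e^{-1/8}\big(e^{\langle u,w\rangle^2/16}-1\big).$$
Hence $E_*[g\,F_0(U)F_1(Y_b)]\ge c$. For $\gamma_0$ and $\beta$ small, the covariance is at least $c\beta$, and (1) gives $\Delta(U,V)\ge c\beta$.

Now take $\beta=K\lambda$, with $K$ large and $\lambda_0$ small. Then $P_0$ and all the $P_w$ are λ-strongly faithful to their graphs.

*Step 3: the term $p/\lambda^2$.* The ratio $\ell_w=dP_w/dP_0=f/f_0$ is $1+O(\beta)$. Given $(Y_a,Y_b)$, the function $\ell_w-1$ is even in $w\cdot Z$ and has mean zero under $P_0$. Its Hermite expansion therefore contains only even degrees $j\ge2$, with coefficients that do not depend on $w$. The normalized Hermite polynomials of degree $j$ in $w\cdot Z$ and $w'\cdot Z$ have inner product $\langle w,w'\rangle^j$. Hence
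$$E_0[\ell_w\ell_{w'}]\le1+K\beta^2\langle w,w'\rangle^2 .$$
Let $w,w'$ be independent and uniform on $\{\pm k^{-1/2}\}^k$, and let $\bar P$ be the average of the product laws $P_w^n$. The inner product $\langle w,w'\rangle$ is a mean of $k$ independent signs, so it is sub-Gaussian with variance proxy $1/k$. If $n\le k/(4K\beta^2)$, then
$$1+\chi^2(\bar P,P_0^n)\le E\,e^{nK\beta^2\langle w,w'\rangle^2}\le(1-2nK\beta^2/k)^{-1/2}\le\sqrt2 .$$
The total variation distance is then below $1/3$, so the two error probabilities of any test add up to more than $2/3$. This proves $n\ge cp/\lambda^2$.

*Step 4: confidence and corruption.* Modify $P_*$ by giving $Y_a$ and $Y_b$ correlation $2\lambda$, and call the resulting Gaussian law $P'$. Its Kullback–Leibler divergence from $P_*$ is $-\frac12\log(1-4\lambda^2)=O(\lambda^2)$, and its total variation distance is $O(\lambda)$. By Proposition 1, $P'$ is λ-strongly faithful to a complete DAG, while $P_*$ is λ-strongly faithful to $G_0$.

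The Bretagnolle–Huber inequality bounds the sum of the two error probabilities below by $\frac12e^{-Kn\lambda^2}$. For $\alpha\le1/8$ this gives $n\ge c\log(1/\alpha)/\lambda^2$. Averaging with Step 3 proves the sample size bound.

Finally, under a maximal coupling, samples from $P'$ and $P_*$ differ in at most $K\lambda n$ places with probability tending to one. An adversary with this budget can turn one into the other. **Q.E.D.**

### Proofs of Theorem 3 and Corollary 2

The next lemma is a uniform consequence of the ideas behind the Darmois–Skitovich theorem. Its differentiation step follows the classical proof [Kagan et al. 1973]. The extra difficulty is that mass may escape to infinity.

We use two theorems from the same book. A characteristic function that is the exponential of a polynomial near zero is normal (Marcinkiewicz). If a sum of independent variables is normal, so is each summand (Cramér). In both, constants count as normal.

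**Lemma 4** *For every $m$ and $\lambda$ there is a $\delta(m,\lambda)\in(0,1/4]$ such that $\Delta(u\cdot\eta,v\cdot\eta)\ge\delta(m,\lambda)$ whenever $\eta_1,\dots,\eta_m$ are independent and standard and $u,v\in\mathbb R^m$ are unit vectors with $\langle u,v\rangle\ge\lambda$.*

**Proof** Suppose there is a sequence of such systems, indexed by $n$, with $\Delta\to0$. Write $(u_j^n,v_j^n)=r_j^n\,(x_j^n,y_j^n)$, where $0\le r_j^n\le\sqrt2$ and $(x_j^n,y_j^n)$ is a unit vector. Put $\xi_j^n=r_j^n\eta_j^n$, so that the two forms are
$$U_n=\sum_jx_j^n\xi_j^n,\qquad V_n=\sum_jy_j^n\xi_j^n .$$
We pass to subsequences freely, and assume $(r_j^n,x_j^n,y_j^n)\to(r_j,x_j,y_j)$. The negative of a standard variable is standard, so we may also assume that parallel limit directions are equal. Let $J=\{j:x_jy_j\ne0\}$. Then
$$\sum_{j\in J}r_j^2x_jy_j\ge\lambda.\tag{3}$$

*Step 1: an approximate functional equation.* Let $\varphi_j^n$ be the characteristic function of $\xi_j^n$. Since $P(|\xi_j^n|\le\sqrt2)\ge0.68$, for $|z|\le1/2$ we have
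$$|\varphi_j^n(z)|\ge0.68\cos(\sqrt2/2)-0.32>0.19 .$$
Thus $\psi_j^n=-\log|\varphi_j^n|^2$ takes values in $[0,4]$ on $[-1/2,1/2]$.

Let $\nu_n$ be the law of $(U_n,V_n)$ minus the product of its marginals, and let $\hat\nu_n$ be its Fourier transform. Then
$$\iint|\hat\nu_n(s,t)|^2\,d\Phi(s)\,d\Phi(t)=\iint e^{-(x-x')^2/2}e^{-(y-y')^2/2}\,d\nu_n(x,y)\,d\nu_n(x',y')\le8\Delta(U_n,V_n).$$
The inequality holds because (1) bounds the inner integral by $4\Delta(U_n,V_n)$, and $|\nu_n|$ has mass at most $2$.

On the box $\mathcal B=(-1/4,1/4)^2$, both terms of $\hat\nu_n$ have modulus at least $0.19^{2m}$. Taking logarithms therefore gives
$$\sum_j\big[\psi_j^n(x_j^ns+y_j^nt)-\psi_j^n(x_j^ns)-\psi_j^n(y_j^nt)\big]\to0\quad\text{in }L^2(\mathcal B).\tag{4}$$

*Step 2: weak limits.* Assume $\psi_j^n\to h_j\ge0$ in the weak-star topology of $L^\infty[-1/2,1/2]$. Suppose linear functions $\ell_n$ of norm at most one tend to $\ell\ne0$. Then $\psi_j^n\circ\ell_n\to h_j\circ\ell$ as distributions on $\mathcal B$, because the images of a test function under the $\ell_n$ converge in $L^1$.

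Consider $j\notin J$, say with $y_j=0$. The first two terms of its bracket in (4) have the same weak limit. The third is nonpositive, bounded, and depends only on $t$. The case $x_j=0$ is symmetric. Hence, almost everywhere on $\mathcal B$,
$$H(s,t):=\sum_{j\in J}\big[h_j(x_js+y_jt)-h_j(x_js)-h_j(y_jt)\big]=k_1(s)+k_2(t)\tag{5}$$
for some bounded functions $k_1,k_2\ge0$.

Group $J$ into classes $E$ with the same direction $(x_j,y_j)$, and put $h_E=\sum_{j\in E}h_j$. Fix $E$. Apply $\partial_s\partial_t$ to (5), and for each other class apply the derivative orthogonal to its direction. All terms vanish except a nonzero multiple of a distributional derivative of $h_E$. So $h_E$ agrees almost everywhere on $(-1/4,1/4)$ with a polynomial, which we also call $h_E$.

Near the origin $H$ is therefore a polynomial, with constant term $-\sum_Eh_E(0)$. But $H\ge0$ by (5), and each $h_E\ge0$. It follows that $h_E(0)=0$ for every $E$.

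*Step 3: tightness.* Let $j\in E$, and let $\tilde\xi_j^n$ be the difference of two independent copies of $\xi_j^n$. The truncation inequality and $1-|\varphi_j^n|^2\le\psi_j^n$ give, for small $z>0$,
$$\limsup_nP(|\tilde\xi_j^n|>2/z)\le\frac1z\int_{-z}^zh_E .$$
The right side tends to zero with $z$. Also
$$0.68\,P(|\xi_j^n|>M+\sqrt2)\le P(|\tilde\xi_j^n|>M).$$
So $(\xi_j^n)_n$ is tight for each $j\in J$, and we may assume that it converges in law to some $\xi_j$.

*Step 4: the limit is normal.* Let $\varphi_j$ be the characteristic function of $\xi_j$. By bounded convergence, $h_j=-\log|\varphi_j|^2$. Thus $\prod_{j\in E}|\varphi_j|^2=e^{-h_E}$ near zero. By the theorems of Marcinkiewicz and Cramér, each $\xi_j$ with $j\in J$ is normal.

The inequalities $P(\xi_j^n<\pm r_j^n)\le\Phi(\pm1)\le P(\xi_j^n\le\pm r_j^n)$ pass to the limit by the portmanteau theorem. A normal law with these quantiles is $N(0,r_j^2)$, also when $r_j=0$. Hence $h_j(z)=r_j^2z^2$, and
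$$H(s,t)=2st\sum_{j\in J}r_j^2x_jy_j .$$
By (3), this is negative when $st<0$, contradicting (5). **Q.E.D.**

**Proof of Theorem 3** Fix a d-connected triple and any splitting. By Lemma 2, the splitting contains two forms whose correlation in the twin exceeds $\lambda$. Shifts and positive rescalings do not affect $\Delta$. So in the actual model we may write these forms as $u\cdot\eta$ and $v\cdot\eta$, where $u,v$ are unit vectors with $\langle u,v\rangle>\lambda$.

The Gaussian errors contribute a bivariate normal vector to this pair. That vector can be written with two independent $N(0,1)$ variables, which changes neither the joint law nor the norms and inner product of the coefficient vectors. Lemma 4 then gives $\Delta\ge\delta(m+2,\lambda)$. Take $\lambda'=\frac12\sin(2\pi\delta(m+2,\lambda))$ and apply Theorem 1. **Q.E.D.**

**Proof of Corollary 2** By Theorems 1 and 3, the estimated class is right with probability tending uniformly to one. We need only treat a class that identifies $\theta$ and d-connects $(a,b\mid C)$, since d-separation gives $\theta=0$.

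Linear changes of variables preserve half-spaces. So (2) and Proposition 1(iv) give
$$\sup_t|\hat\kappa^{\,t}_{ab.C}-\kappa^t_{ab.C}|\le n^{-1/4}$$
with probability tending uniformly to one. Lemma 1 applies to $(X_a,X_b-\theta X_a,X_C)$, so $\kappa^\theta_{ab.C}=0$. Hence $\theta\in R_n$ on this event.

In the twin, put $\tau^2=\operatorname{Var}(X_b\mid X_a,X_C)/\operatorname{Var}(X_a\mid X_C)$. The partial correlation of $X_a$ and $X_b-tX_a$ given $X_C$ is $x/\sqrt{1+x^2}$, where $x=(\theta-t)/\tau$. Taking $t=0$ shows that $|\theta|/\tau>\lambda$.

So if $|t-\theta|>\varepsilon|\theta|$, this partial correlation exceeds $\varepsilon\lambda/\sqrt{1+\varepsilon^2\lambda^2}$ in absolute value. The argument for Theorem 3 then bounds $\kappa^t_{ab.C}$ below by a positive number that depends only on $m,\lambda,\varepsilon$. Once $2n^{-1/4}$ is smaller than that number, no such $t$ lies in $R_n$. **Q.E.D.**
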